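\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{remark}[prop]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Short Proof of the Conditional Loss Guarantee\\
for Euler Generators, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of Remlinger, Mikael and Elie for the time series
generator CEGEN, which bounds the drift and volatility errors of an Euler scheme
by a loss between conditional distributions. Its drift bound is true as stated.
Its two volatility bounds are false as stated, for three separate reasons. We
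give an elementary one-page proof of a corrected guarantee, valid under the
original hypotheses in every dimension. The announced volatility bounds follow,
with their exact constants, when the mesh is fine, the volatility itself has the
given Lipschitz constant and, in dimension above one, the trace parameter is at
least one. Counterexamples show that none of these conditions can be removed.
\end{abstract}

\section{Introduction}

A generator used for Monte Carlo simulation has to reproduce the dynamics of a
time series as well as its marginals. The Conditional Euler Generator (CEGEN) of
\citet{RME} pursues this goal by cutting the state space into cells and
comparing, cell by cell, the real and generated laws of the next state. The main
theoretical result of that paper, its Proposition~4.1, asserts that a small loss
forces the two drifts and the two volatilities to be close. We call it the
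\emph{announced guarantee}; all references are to the arXiv text.

Our aim is a simpler proof. We must say at the outset that we do not prove the
announced guarantee in its literal form, because that form is false. The main
reason is that a transition conditioned on a cell is a mixture of Gaussians. Its
covariance includes the spread of the starting point inside the cell, and this
spread can mask a difference between volatilities.

The remedy also simplifies the argument: average both coefficients over the cell.
The mean of the transition then gives the averaged drift, and the square root of
its covariance gives the averaged volatility plus a small positive matrix. The
two square roots are compared by expanding a single square.

\medskip
\noindent\textbf{Main Contributions:}
\begin{itemize}
\item A self-contained proof of a corrected guarantee
(Proposition~\ref{prop:main}). Its only matrix tools are the spectral theorem and
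the polar decomposition. It needs no density matrices, no trace assumption and no
quoted comparison between distances.
\item The announced drift bound in full, and the announced volatility bounds under
three explicit conditions (Corollary~\ref{cor:announced}).
\item A counterexample for each condition. The first also shows that our mesh
condition, and the extra term needed without it, have the right order.
\end{itemize}

\section{Related works}

The only earlier argument we know for the guarantee is that of
\citet[Appendix~A.3]{RME}. It replaces the two laws conditioned on a cell by
Gaussian laws issued from two points of the cell, and asserts that the bound on
the loss is preserved. This step fails (Appendix~\ref{app:counter}). For $d>1$ it
then normalizes the covariances and invokes the comparison of the Hellinger and
Bures distances between density matrices in \citet[Eq.~(74)]{SIOR}, which is
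derived there from bounds on the corresponding Riemannian metrics. Our treatment
of the drift is that of Remlinger, Mikael and Elie, with averages in place of
points.

The matrix inequalities we need are classical. We prove them in a few lines and
claim no novelty for them. The Hellinger--Bures comparison, without any trace
condition, is due to \citet{AY}; the square we expand also yields the matrix form
of the refinement by \citet{K}. Diagonalizing a difference of square roots is the
device of \citet{PS}, and the Lipschitz bound for the square root goes back to
\citet{HA}. The bias $\Delta x^2/12$ behind our first counterexample is familiar
from Sheppard's correction for grouped data.

\section{Problem formulation}

\paragraph{Euler representation}
As in the original proof, the data $X$ and the generated series $Y$ are Euler
schemes in $\R^d$, started from the same point:
\[
X_{t_{i+1}}=X_{t_i}+b_X(t_i,X_{t_i})\Delta t
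+\sqrt{\Delta t}\,\sigma_X(t_i,X_{t_i})\,\xi_i ,
\]
with independent standard Gaussian vectors $\xi_i$, and likewise for $Y$. We fix
$t_i$ and omit it from the coefficients. The law of the scheme depends on $\sigma$
only through $\sigma\sigma^\top$, so, as in \citet{RME}, $\sigma$ denotes the
symmetric positive square root. The norm $\|\cdot\|$ is Euclidean for vectors and
Frobenius for matrices. A \emph{cell} is a box whose diagonal has length
$\Delta x>0$.

\paragraph{Evaluation}
For laws with means $m,m'$ and covariances $\Sigma,\Sigma'$, CEGEN uses
\[
\mathcal W_2^2=\|m-m'\|^2+\mathcal B^2(\Sigma,\Sigma'),\qquad
\mathcal B^2(\Sigma,\Sigma')=\Tr\Sigma+\Tr\Sigma'
-2\Tr\big(\Sigma^{1/2}\Sigma'\Sigma^{1/2}\big)^{1/2}.
\]
The loss on a cell $I$, which must have positive probability for both processes, is
\[
\ell(I)=\mathcal W_2\big(\mathcal L(X_{t_{i+1}}\mid X_{t_i}\in I),\,
\mathcal L(Y_{t_{i+1}}\mid Y_{t_i}\in I)\big).
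\]
For laws with finite second moments, $\mathcal W_2$ is at most the quadratic
transport distance, with equality for Gaussians \citep{G}. Our bounds therefore
also hold if the loss is read as the transport distance.

\section{Conditional Loss Method}\label{sec:method}

\subsection{The announced guarantee}

The hypotheses of \citet[Proposition~4.1]{RME} are the following.
\begin{itemize}
\item[(H)] The matrices $\sigma_X^2,\sigma_Y^2$ are positive definite on $\R^d$,
the maps $b_X,b_Y,\sigma_X^2,\sigma_Y^2$ are $K$-Lipschitz, and
$\ell(I)\le\varepsilon$ for each cell of a regular partition covering the supports
of $X_{t_i}$ and $Y_{t_i}$.
\end{itemize}
The announced conclusions, for $z$ in a cell, are
\begin{align}
\|b_X(z)-b_Y(z)\|&\le\frac{\varepsilon+\Delta x}{\Delta t}+2K\Delta x,
\tag{D}\label{D}\\
|\sigma_X(z)-\sigma_Y(z)|&\le\frac{\varepsilon}{\sqrt{\Delta t}}+2K\Delta x
&&\text{if }d=1,\tag{V1}\label{V1}\\
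\|\sigma_X(z)-\sigma_Y(z)\|&\le\sqrt{\frac{2\alpha}{\Delta t}}\,\varepsilon+2K\Delta x
&&\text{if }d>1\text{ and }\Tr\sigma_X^2=\Tr\sigma_Y^2=\alpha.\tag{V2}\label{V2}
\end{align}
Appendix~\ref{app:counter} shows that (H) implies neither \eqref{V1} nor \eqref{V2}.

\subsection{Theoretical guarantee}

Put $c_1=1$, and $c_d=\sqrt2$ for $d>1$.

\begin{prop}\label{prop:main}
Let $I$ be a cell with $\ell(I)\le\varepsilon$, on which $b_X,b_Y$ are
$K$-Lipschitz, and let $z\in I$. Then \eqref{D} holds.

Suppose also that, on $I$, the volatilities $\sigma_X,\sigma_Y$ are $L$-Lipschitz
with eigenvalues at least $\lambda>0$, and put
$\Gamma=L^2+(1+K\Delta t)^2/\Delta t$. Then
\begin{align}
\|\sigma_X(z)-\sigma_Y(z)\|&\le\frac{c_d\,\varepsilon}{\sqrt{\Delta t}}+2L\Delta x
&&\text{if }\Delta x\le\lambda L/\Gamma,\label{fine}\\
\|\sigma_X(z)-\sigma_Y(z)\|&\le\frac{c_d\,\varepsilon}{\sqrt{\Delta t}}+2L\Delta x
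+\frac{c_d}{2}\sqrt\Gamma\,\Delta x
&&\text{for every }\Delta x.\label{any}
\end{align}
\end{prop}

The proof is in Appendix~\ref{app:proof}. The next statement, proved in
Appendix~\ref{app:cor}, translates the result to the original hypotheses.

\begin{cor}\label{cor:announced}
Assume \textup{(H)}. Let $I$ be a cell and $\lambda$ the least eigenvalue of
$\sigma_X,\sigma_Y$ on its closure. Then $\lambda>0$ and
Proposition~\ref{prop:main} applies with $L=K/(2\lambda)$. Moreover, \eqref{V1} and
\eqref{V2} hold on $I$ exactly as announced, provided that
\begin{itemize}
\item[\textup{(a)}] $\big((1+K\Delta t)^2+K^2\Delta t\big)\Delta x\le\lambda K\Delta t$;
\item[\textup{(b)}] $\sigma_X,\sigma_Y$ are $K$-Lipschitz on $I$, which is
automatic if $\lambda\ge1/2$;
\item[\textup{(c)}] $\alpha\ge1$, in the case of \eqref{V2}.
\end{itemize}
\end{cor}

Condition (a) asks that $\Delta x/\Delta t$ be small, which is already needed for
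the right side of \eqref{D} to be small. Condition (b) is used in the original
proof, although it is absent from the statement. As for (c), the best constant in
\eqref{fine} for $d=2$ is $\sqrt2$ whatever the traces. This improves on
$\sqrt{2\alpha}$ when $\alpha>1$ and rules it out when $\alpha<1$.

\section*{Conclusion}

Averaging over a cell reduces the CEGEN guarantee to a variance decomposition and
two short matrix computations. The drift bound stands unchanged. The volatility
bound keeps its announced form on fine meshes, once its constants are corrected.
On coarse meshes it acquires an unavoidable term of order
$\Delta x/\sqrt{\Delta t}$. Like the announced guarantee, these results concern the
exact conditional laws of Euler schemes and do not address sampling error.

\section*{Broader impact}

A small conditional loss on wide cells does not certify a volatility estimate.
Anyone relying on such a generator to measure risk should check the mesh against
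the time step, in addition to the value of the loss.

\appendix
\section{Material of Section~\ref{sec:method}}

We write $h=\Delta t$ and $\delta=\Delta x$. The proof in Appendix~\ref{app:proof}
does not use Appendix~\ref{app:counter}.

\subsection{Counterexamples}\label{app:counter}

In all the examples $X_0=Y_0=0$, the drifts vanish, and (H) holds at every time
step and on every cell.

\paragraph{Without (a).}
Let $d=1$, with cells $[k\delta,(k+1)\delta)$ and two time steps. Fix $K>0$ and
$s>\lambda>0$. At $t_0$ give both processes the constant volatility $n$, so that
the loss at $t_0$ is zero and $X_{t_1},Y_{t_1}$ have the law $\mathcal N(0,n^2h)$.
At $t_1$ take
\[
\sigma_X(x)=\lambda,\qquad \sigma_Y(x)=\max(\lambda,\,s-\kappa|x|),\qquad
\kappa=K/(1+2s).
\]
These functions and their squares are $K$-Lipschitz. The loss vanishes outside a
finite set of cells that does not depend on $n$. On each of those cells the two
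transitions have the same mean, and
\[
\ell(I)\le\sqrt{v_n+hs^2}-\sqrt{v_n+h\lambda^2},\qquad
v_n=\operatorname{Var}(X_{t_1}\mid X_{t_1}\in I).
\]
As $n\to\infty$ the conditional density converges uniformly to the constant
$1/\delta$, so $v_n\to\delta^2/12$. With $w=\delta^2/(12h)$, the bound \eqref{V1}
at $z=0$ would therefore give
\begin{equation}\label{false}
s-\lambda\le\sqrt{w+s^2}-\sqrt{w+\lambda^2}+2K\delta .
\end{equation}
For $h=\delta=\lambda=1$, $s=2$ and $K=1/200$, the left side is $1$ and the right
side is $(7-\sqrt{13})/\sqrt{12}+0.01<0.99$. Hence \eqref{V1} fails for large $n$.

Letting $s\to\infty$ in \eqref{false} gives $\sqrt{w+\lambda^2}-\lambda\le2K\delta$,
that is,
\[
(1-48K^2h)\,\delta\le48\,\lambda Kh .
\]
So the mesh threshold in (a) is optimal for \eqref{V1} up to a factor that tends
to $48$ as $h\to0$. Also, as $K,\lambda\to0$, the excess
$\sqrt{w+\lambda^2}-\lambda-2K\delta$ tends to $\delta/\sqrt{12h}$, while the last
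term of \eqref{any}, with $L=K$, tends to $\delta/\sqrt{4h}$. In this limit that
term is optimal up to a factor $\sqrt3$.

Reading the loss as the transport distance does not rescue \eqref{V1}. Keep
$h=\delta=\lambda=1$ and $s=2$. Let $U$ be uniform on $[0,1]$, let $\xi$ be an
independent standard Gaussian, and let $g(a)$ be the transport distance between
the laws of $U+\xi$ and $U+a\xi$. On $[1,2]$ the function $g$ is continuous and
$g(a)\le a-1$. Moreover $g(2)<1$: the pair $(U+\xi,U+2\xi)$ has a density in the
plane, so it is not the monotone coupling, which is the unique optimal one. Thus
$\max g<1$. Freezing $\sigma_Y$ on a cell changes the distance by at most $K$, and
passing to the uniform law changes it by $o(1)$ as $n\to\infty$. So \eqref{V1}
would give $1\le\max g+3K$, which is false for small $K$.

\paragraph{Without (b).}
Let $d=1$, with one step and the cell $[0,\delta)$. Take $\sigma_X=\lambda$ and
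$\sigma_Y^2(x)=\lambda^2+K|x|$. The loss is zero, so any $\varepsilon>0$ is allowed.
As $z\uparrow\delta$, the volatility error tends to
$K\delta/(\sqrt{\lambda^2+K\delta}+\lambda)$. If $\lambda<1/4$, this exceeds
$2K\delta$ for all small $\delta$.

\paragraph{Without (c).}
Let $d=2$, with one step and constant volatilities
$\sigma_X=\sqrt\alpha\,xx^\top$ and $\sigma_Y=\sqrt\alpha\,yy^\top$, where $x,y$ are
unit vectors and $x^\top y=c\in(0,1)$. Both transitions are Gaussian, and
\[
\ell(I)^2=2h\alpha(1-c),\qquad
\|\sigma_X-\sigma_Y\|^2=2\alpha(1-c^2)=(1+c)\,\ell(I)^2/h .
\]
If $0<\alpha<1$, choose $c$ with $1+c>2\alpha$. By continuity, the strict inequality
$\|\sigma_X-\sigma_Y\|>\sqrt{2\alpha/h}\,\ell(I)$ survives a small perturbation to
positive definite matrices of the same norm. Then \eqref{V2}, with
$\varepsilon=\ell(I)$, fails for all small $\delta$. Letting $c\to1$ shows in the
same way that $\sqrt2$ is optimal in \eqref{fine}, for every $\alpha$.

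\subsection{Proof of Proposition~\ref{prop:main}}\label{app:proof}

Let $U$ and $V$ have the laws of $X_{t_i}$ and $Y_{t_i}$ conditioned to lie in $I$.
The conditioned transition of $X$ is the law of
\[
f(U)+\sqrt h\,\sigma_X(U)\,\xi,\qquad f(u)=u+h\,b_X(u),
\]
with $\xi$ standard Gaussian and independent of $U$. The same holds for $Y$ and $V$.

\paragraph{Drift.}
The means of the two transitions differ by at most $\varepsilon$, and
$\|\E U-\E V\|\le\delta$. Hence $\|\E b_X(U)-\E b_Y(V)\|\le(\varepsilon+\delta)/h$.
Each averaged drift is within $K\delta$ of its value at $z$, which gives \eqref{D}.

\paragraph{The loss controls the square roots.}
Write the covariances of the two transitions as $hR_X^2$ and $hR_Y^2$, with
$R_X,R_Y\succeq0$. Then $\mathcal B(R_X^2,R_Y^2)\le\varepsilon/\sqrt h$. By polar
decomposition there is an orthogonal matrix $O$ with
$R_XR_YO=(R_XR_Y^2R_X)^{1/2}$; let $F$ be the trace of this matrix. Then
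\[
0\le2\big\|R_Y^{1/2}(\mathrm{Id}-O)R_X^{1/2}\big\|^2
=2\Tr(R_XR_Y)-4F+2\Tr(R_X\,O^\top R_YO).
\]
The last term is at most $\|R_X\|^2+\|R_Y\|^2$, so the right side is at most
$2\mathcal B^2(R_X^2,R_Y^2)-\|R_X-R_Y\|^2$. When $d=1$ we simply have
$\mathcal B(R_X^2,R_Y^2)=|R_X-R_Y|$. In all cases,
\begin{equation}\label{roots}
\|R_X-R_Y\|\le c_d\,\varepsilon/\sqrt h .
\end{equation}

\paragraph{Each square root is close to the averaged volatility.}
Put $M=\E\sigma_X(U)$, $P_X=R_X-M$ and $v=\E\|U-\E U\|^2$. Conditioning on $U$ gives
\[
R_X^2=M^2+C,\qquad
C=h^{-1}\Cov f(U)+\E\big[(\sigma_X(U)-M)^2\big]\succeq0 .
\]
Any Lipschitz map $g$ satisfies
$\E\|g(U)-\E g(U)\|^2\le\E\|g(U)-g(\E U)\|^2\le\operatorname{Lip}(g)^2v$, so
$\Tr C\le\Gamma v$. If $e$ is a unit eigenvector of $P_X$ with eigenvalue $p$, then
\[
0\le e^\top Ce=\|R_Xe\|^2-\|Me\|^2=p\,e^\top(R_X+M)e=p^2+2p\,e^\top Me .
\]
Since $R_X+M$ is positive definite, $p\ge0$. Sum over an orthonormal eigenbasis,
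and use $e^\top Me\ge\lambda$ and $\Tr P_X\ge\|P_X\|$, to get
\begin{equation}\label{bias}
P_X\succeq0,\qquad\|P_X\|^2+2\lambda\|P_X\|\le\Gamma v .
\end{equation}
The same holds for $P_Y=R_Y-\E\sigma_Y(V)$, with the variance of $V$.

\paragraph{Any mesh.}
Measure positions from the centre of $I$, so that $\|U\|,\|z\|\le\delta/2$ and
$v\le\delta^2/4$. By \eqref{bias}, $P_X$ and $P_Y$ have norm at most
$\sqrt\Gamma\delta/2$. They satisfy $\Tr(P_XP_Y)\ge0$, and are nonnegative numbers
if $d=1$, so $\|P_X-P_Y\|\le c_d\sqrt\Gamma\delta/2$. Each averaged volatility is
within $L\delta$ of its value at $z$. Together with \eqref{roots}, this gives
\eqref{any}.

\paragraph{Fine mesh.}
A spread-out $U$ cannot stay far from $z$:
\[
v+\E\|U-z\|^2=2\E\|U\|^2+2\|z\|^2-\|\E U+z\|^2\le\delta^2 .
\]
Hence $\E\|U-z\|\le\sqrt{\delta^2-v}\le\delta-v/(2\delta)$. If
$\Gamma\delta\le\lambda L$, then \eqref{bias} yields
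\[
\|R_X-\sigma_X(z)\|\le\|P_X\|+L\,\E\|U-z\|
\le\frac{\Gamma v}{2\lambda}+L\delta-\frac{Lv}{2\delta}\le L\delta .
\]
The same holds for $Y$, and \eqref{roots} gives \eqref{fine}. \qed

\begin{remark}
The proof works for arbitrary laws of $U$ and $V$ on $I$. If one conditions on two
points of $I$, as in the remark that closes Appendix~A.3 of \citet{RME}, then
$P_X=P_Y=0$ and \eqref{fine} holds for every mesh.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:announced}}\label{app:cor}

Continuity and compactness give $\lambda>0$. For symmetric matrices $A,B$ with
eigenvalues at least $\lambda$,
\[
2\lambda\|A-B\|^2\le\Tr\big((A-B)^2(A+B)\big)=\Tr\big((A-B)(A^2-B^2)\big)
\le\|A-B\|\,\|A^2-B^2\| .
\]
So (H) makes $\sigma_X,\sigma_Y$ Lipschitz on $I$ with constant $K/(2\lambda)$,
which is at most $K$ if $\lambda\ge1/2$. Under (b) we may take $L=K$, and (a) is
then the condition $\delta\le\lambda L/\Gamma$. For $d=1$, \eqref{fine} is
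\eqref{V1}. For $d>1$ it implies \eqref{V2}, since $\sqrt2\le\sqrt{2\alpha}$
by (c). \qed

\end{document}
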